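# The Cost of Joint Predictions from Chow-Liu Trees: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that the species concentrations in a population of cells follow a Chow-Liu tree distribution, and evolve for one step of a dynamic Bayesian network. If each species has $v$ values and at most $\ell$ parents, a joint probability of $m$ species after this step is a sum over up to $v^{m\ell}$ configurations. Pichené, Palaniappan, Fabre and Genest showed that for $m=2$, about the square root of this number of operations suffices. We ask what happens for larger $m$.

We prove that the exponent $m\ell/3+O(\ell\log^2 m+m)$ can be reached for every tree and all parent sets. Conversely, some instances need the exponent $m\ell/3-O(m\sqrt\ell)$ in every circuit made of additions, multiplications and nonnegative constants. For such circuits, the worst-case cost is thus a *cube* root as both $m$ and $\ell$ grow. We also obtain the sharp constants for three other representations: $1/4$ for fully factored distributions, $9/32$ for disjoint clusters of two variables, and $5/12$ for trees of clusters of three variables.

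**Index Terms**—Dynamic Bayesian networks, Chow-Liu trees, treewidth, parsimony.

## 1 Introduction

A population of cells governed by a biological pathway can be described by a probability distribution over the concentrations of its species. Its evolution can be modeled by a *Dynamic Bayesian Network (DBN)*, with one conditional probability table per species. As the distribution is too large to store, inference algorithms replace it by a fully factored distribution [2], by independent clusters [3], or by a Chow-Liu tree [4]. Pichené et al. [1] found the last choice to be the most accurate on their pathways.

Updating a tree requires the joint law of *two* species after one step. With $\ell$ parents per species and $v$ values per variable, the direct sum has up to $v^{2\ell}$ terms. Appendix 2 of [1] lowers the exponent to $\ell+O(1)$, by separating the two parent sets inside the tree. However, a phenotype may depend on many species at once, and pairs do not determine its probability. This raises the question of the cost of $m$ species. Merging their tables into two and applying [1] gives the exponent $\lceil m/2\rceil\ell+O(1)$, the best general bound we know of. Is this square root all that a tree can offer?

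We show that it is not. For every tree and all parent sets, the exponent can be lowered to $m\ell/3+O(\ell\log^2m+m)$ (Theorem 1). The constant $1/3$ is optimal for sum-product circuits, which include variable elimination and junction tree algorithms (Theorem 2). In graph terms, **the largest treewidth of a forest with $m$ added cliques of size at most $\ell$ is $(1/3+o(1))m\ell$, as $m$ and $\ell$ both tend to infinity.** As $v$ grows, the constant remains optimal for sum-product circuits tailored to one distribution (Theorem 3). The same method gives the sharp constants for fully factored distributions, for disjoint pairs, and for the clusters of three variables considered in Appendix 1 of [1].

The constant $1/3$ has a counterpart in phylogenetics. Steel [5] showed that if the $n$ leaves of a binary tree receive independent uniform bits, the mean parsimony score is $n/3+O(1)$; see also [6]. Two further steps are needed here. First, all the parents of a table receive the same bit, and they may be placed anywhere in the tree. We show that these correlations cannot push the mean above $n/3$. Second, an algorithm needs a whole sequence of small separators, and not only a small average. We obtain it from a rounding result for submodular functions, with a polylogarithmic loss.

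The closest earlier results concern independent variables or clusters. Harvey and Wood [7] determined the treewidth of the line graph of a complete graph, which provides fully factored instances with the constant $1/4$. Brand et al. [8] used that result to treat $\ell$ independent identical clusters of $m$ variables, one for each table, with exponent $(m/2+1)\ell$. Neither covers overlapping clusters. Our conversion of disjoint paths into circuit lower bounds follows Jerrum and Snir [9] and Komarath, Pandey and Rahul [10].

Section 2 defines the problem. Section 3 bounds the average separator, Section 4 derives the algorithm, and Section 5 gives the lower bounds. Appendix 1 treats the representations other than trees, and Appendix 2 proves the rounding result.

## 2 Queries on Approximated Distributions

**Notation.** Variables are indexed by a set $I$ of size $N$, and take values in a set $V$ of size $v\ge2$. For $x\in V^I$ and $J\subseteq I$, we write $x_J$ for the restriction of $x$ to $J$. We set $[m]=\{1,\dots,m\}$ and $y^+=\max(y,0)$. Throughout, $m\ge2$ and $\ell\ge1$.

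### 2.1 Representations

Let $G$ be a triangulated graph on $I$. Its maximal cliques are called *clusters*, and they can be arranged in a junction tree. We consider distributions $B(x)=\prod_K\psi_K(x_K)$, with one nonnegative potential per cluster $K$. A *representation* is one of the following classes of graphs, where $d$ bounds the size of clusters. The last two columns define the constants of our lower and upper bounds.

| Representation | $G$ | $d$ | $\gamma^-$ | $\gamma^+$ |
|---|---|---|---|---|
| Fully factored | no edge | 1 | $1/4$ | $1/4$ |
| Disjoint pairs | matching | 2 | $9/32$ | $9/32$ |
| Chow-Liu tree | forest | 2 | $1/3$ | $1/3$ |
| Tree of triples | triangulated | 3 | $5/12$ | $5/12$ |
| Cluster tree | triangulated | $d\ge4$ | $\frac12-\frac1{4d-2}$ | $\frac12-\frac1{6d}$ |

### 2.2 The Cost of a Query

A *query* consists of $G$ and of parent sets $A_1,\dots,A_m\subseteq I$, each of size at most $\ell$. These sets may overlap, and their elements are called *terminals*. The value of the query is

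$$Q=\sum_{x\in V^I}\ \prod_K\psi_K(x_K)\prod_{i=1}^m f_i(x_{A_i}).\tag{1}$$

With the *tables* $f_i=P(y_i\mid\cdot)$, this is the probability that the $m$ species take the values $y_1,\dots,y_m$ after one step from $B$.

Let $H$ be obtained from $G$ by turning each $A_i$ into a clique. The *width* $w$ of the query is the least possible size of the largest bag in a tree decomposition of $H$, that is, its treewidth plus one. Given a decomposition with bags of size at most $w$, variable elimination computes (1) with $O((N+m)v^w)$ additions and multiplications.

A *sum-product circuit* has gates $+$ and $\times$ with two arguments. Its inputs are nonnegative constants and the entries of the $\psi_K$ and $f_i$. It computes the query if its output equals (1) as a polynomial.

### 2.3 Separating Sets

For $S\subseteq[m]$, let $\tau(S)$ be the least size of a set of variables meeting every path of $G$ from $\bigcup_{i\in S}A_i$ to $\bigcup_{i\notin S}A_i$. A path may consist of a single variable. Observe that $\tau$ is additive over the connected components of $G$.

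For $p\in[0,1]^m$, let $F(p)$ be the mean of $\tau(S)$ when each $i$ belongs to $S$ independently with probability $p_i$. This is the *multilinear extension* of $\tau$. We set $\bar\tau=F(\frac12,\dots,\frac12)$.

For instance, let $G$ be the path $1,2,\dots,6$, with $A_1=\{1,4\}$, $A_2=\{2,5\}$ and $A_3=\{3,6\}$. Then $\tau(S)=2$ for the six proper nonempty sets $S$, so $\bar\tau=3/2$.

**Proposition 1.** The function $\tau$ is submodular, and $F(t,\dots,t)\le\bar\tau$ for all $t\in[0,1]$.

*Proof:* An *$S$-separation* is a pair $(L,R)$ with $L\cup R=I$ and no edge between $L\setminus R$ and $R\setminus L$, such that $A_i\subseteq L$ for $i\in S$ and $A_i\subseteq R$ for $i\notin S$. Its *order* is $|L\cap R|$, and the least order is $\tau(S)$. Let $(L,R)$ be an $S$-separation and $(L',R')$ an $S'$-separation. Then

$$(L\cap L',\,R\cup R')\quad\text{and}\quad(L\cup L',\,R\cap R')\tag{2}$$

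are an $(S\cap S')$-separation and an $(S\cup S')$-separation, with the same total order as the original two. This proves submodularity.

Hence $\partial_i\partial_jF\le0$ for all $i,j$, and $F(t,\dots,t)$ is concave. It is symmetric about $t=1/2$, because $\tau(S)=\tau([m]\setminus S)$. □

We also need the following standard fact.

**Proposition 2.** If $G$ has $t\ge1$ terminals and $\theta>0$, one can delete fewer than $t/\theta$ clusters so that each remaining component has at most $\theta$ terminals.

*Proof:* Root the junction tree. While more than $\theta$ terminals are unmarked, take a lowest cluster whose subtree contains more than $\theta$ unmarked terminals. Delete this cluster and mark all variables of its subtree. There are fewer than $t/\theta$ rounds. A final component is either never marked, or marked in a single round inside the subtree of a single child. In both cases it has at most $\theta$ terminals. □

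## 3 Separating a Random Half of the Tables

A *slot* is a pair $(i,u)$ with $u\in A_i$. We say that it has label $i$ and is located at $u$. There are $n\le m\ell$ slots.

A *slot tree of capacity $q\ge1$* is a rooted binary tree whose leaves are the slots, with the following property. For each node $t$, some set $W_t$ of at most $q$ variables meets every path of $G$ from a slot below $t$ to a slot not below $t$. For a leaf $(i,u)$, we take $W_t=\{u\}$.

**Proposition 3.** If there is a slot tree of capacity $q$, then $\bar\tau\le\left(\frac12-\frac1{6q}\right)n$.

*Proof:* Fix $S$. We define a *balance* $\beta_t$ from the leaves up. A leaf has balance $+1$ if its label is in $S$, and $-1$ otherwise. At an internal node $t$ whose children have balances $\beta'$ and $\beta''$, let $y_t=\beta'+\beta''$, and let $\beta_t$ be the point of $[-q,q]$ closest to $y_t$. For $q=1$, this is Fitch's parsimony algorithm [11]. Set

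$$a_t=\tfrac12\left(|\beta'|+|\beta''|-|y_t|\right),\qquad o_t=|y_t|-|\beta_t|.$$

Let $\alpha_t$ be the sum of the values $a$ over the internal nodes of the subtree at $t$, and let $r$ be the root.

*First step: $\tau(S)\le\alpha_r$.* Give each leaf the sign of its balance, and each internal node an arbitrary sign. Select $W_t$ whenever $t$ and its parent have different signs, at a cost of $1$ for a leaf and $q$ otherwise. The selected sets separate positive slots from negative slots in $G$, since the sign changes along the tree path between two such leaves.

We claim that if the parent of $t$ has sign $\varepsilon$, the least cost of the subtree at $t$, including $W_t$, is $\alpha_t+(-\varepsilon\beta_t)^+$. This is clear for a leaf. If an internal node $t$ has sign $\varepsilon$, then by induction the subtrees of its children cost $\alpha_t+(-\varepsilon y_t)^+$, because

$$(-\varepsilon\beta')^++(-\varepsilon\beta'')^+=a_t+(-\varepsilon y_t)^+.$$

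The claim follows by choosing the better sign for $t$, since

$$\min\{(-\varepsilon y_t)^+,\ q+(\varepsilon y_t)^+\}=(-\varepsilon\beta_t)^+.$$

At the root, the better sign gives the total cost $\alpha_r$.

*Second step: the mean of $\alpha_r$.* Telescoping the absolute values gives

$$n=2\alpha_r+|\beta_r|+\sum_t o_t.\tag{3}$$

Now let $S$ be uniformly random. Each balance changes sign when $S$ is complemented, so it has mean zero. It is also a nondecreasing function of $S$. By the Harris inequality [12], two nondecreasing functions of independent bits have nonnegative covariance. Therefore

$$\mathbb E\,y_t^2\ge\mathbb E\,\beta'^2+\mathbb E\,\beta''^2,$$

however the labels are repeated. Moreover, $y_t^2-\beta_t^2=o_t(2q+o_t)\le3q\,o_t$, since $o_t\le q$. Telescoping the squares gives

$$n\le\mathbb E\Big[\beta_r^2+\sum_t(y_t^2-\beta_t^2)\Big]\le3q\,\mathbb E\Big[|\beta_r|+\sum_to_t\Big].$$

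By (3), the right side is $3q(n-2\,\mathbb E\alpha_r)$, which yields the result. □

**Proposition 4.** In each representation, $\bar\tau\le\gamma^+n$.

*Proof:* Let $G$ be a forest with at least one slot. Root its components, join them under a new root, and attach each slot as a child of its variable. Remove the subtrees without slots, split nodes with more than two children, and suppress nodes with one child. Take $W_t=\{u\}$ for the nodes arising from a variable $u$, and $W_t=\emptyset$ for those arising from the new root. This slot tree has capacity 1, so $\bar\tau\le n/3$. The other representations are treated in Appendix 1. □

## 4 Inference with Many Tables

### 4.1 Ordering the Tables

We will absorb the tables one at a time. This requires an ordering for which $\tau$ is small on *every* prefix. The next result, proved in Appendix 2, provides one.

**Proposition 5.** Let $\tau$ be any submodular function on the subsets of $[m]$, with multilinear extension $F$. Assume that $\tau=\sum_eh_e$, where $h_e(S)$ lies in $[0,d]$ and depends only on $S\cap J_e$. Assume that each $i$ belongs to at most $\Delta/d$ of the sets $J_e$, where $d,\Delta>0$. Then there is an ordering of $[m]$ all of whose prefixes $S$ satisfy

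$$\tau(S)\le\max_{0\le t\le1}F(t,\dots,t)+3\Delta\ln(1+m/4).$$

### 4.2 The Algorithm

> **Algorithm 1: Joint probability of $m$ species**
>
> 1. By Proposition 2, find a set $D$ of at most $d\ell$ variables such that each component of $G'=G-D$ has at most $m$ terminals.
> 2. For every $S\subseteq[m]$, compute $\tau(S)$ in $G'$, with parent sets $A_i\setminus D$.
> 3. Find an ordering of the tables that minimizes the largest value $\tau^*$ of $\tau$ on a prefix.
> 4. From nested separations of these prefixes, build a tree decomposition of $H$ as described below.
> 5. Run variable elimination on this decomposition.

**Theorem 1.** In each representation, Algorithm 1 builds a decomposition whose bags have size at most

$$\gamma^+m\ell+3d\ell(1+\log_2m)\ln(1+m/4)+(d+1)\ell+m+d.$$

In particular, from a Chow-Liu tree, the joint law of $m$ species after one step can be computed with $N^{O(1)}\,v^{m\ell/3+O(\ell\log^2m+m)}$ operations.

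*Proof:* If $G'$ is empty, one bag suffices. Otherwise, $G'$ belongs to the same representation as $G$. From now on, $\tau$ refers to $G'$, and $\tau_C$ denotes the analogous function on an induced subgraph $C$.

*First step: bounding $\tau^*$.* The components of $G'$ that contain terminals are the pieces of level 0. In each piece $C$, Proposition 2 provides one cluster whose deletion leaves components with at most half of the terminals of $C$. Those that contain terminals are the children of $C$, and are pieces of the next level. There are at most $1+\log_2m$ levels. Set

$$h_C=\tau_C-\sum_{C'\text{ child of }C}\tau_{C'}.$$

Then $\tau=\sum_Ch_C$. We have $0\le h_C\le d$, because at most $d$ variables were deleted from $C$. Further, $h_C$ depends only on the labels of the slots in $C$. The pieces of one level are disjoint, so a label occurs in at most $\ell$ of them.

Proposition 5 thus applies with $\Delta=d\ell(1+\log_2m)$. Together with Propositions 1 and 4, it gives

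$$\tau^*\le\gamma^+m\ell+3\Delta\ln(1+m/4).\tag{4}$$

*Second step: nested separations.* Number the tables in the chosen order, and let $I'=I\setminus D$. Choose minimum $[k]$-separations $(L_k,R_k)$, from $(L_0,R_0)=(\emptyset,I')$ to $(L_m,R_m)=(I',\emptyset)$. By (2), replacing $(L_k,R_k)$ by $(L_k\cup L_{k-1},R_k\cap R_{k-1})$ keeps it minimum. We may thus assume that $L_k$ increases and $R_k$ decreases. Set

$$Z_k=L_k\cap R_k,\qquad M_k=L_k\cap R_{k-1}.$$

Then $M_k$ contains $Z_{k-1}$, $Z_k$ and $A_k\setminus D$, and $M_k\cap M_{k+1}=Z_k$.

A variable $u$ belongs to $M_k$ for a nonempty interval of indices, from the first $k$ with $u\in L_k$ to the first $k$ with $u\notin R_k$. The intervals of adjacent variables meet, since otherwise an edge would cross one of the separations. Hence each edge of $G'$ lies in some $M_k$.

*Third step: from $Z_{k-1}$ to $Z_k$.* Fix $k$. List the components $C_1,\dots,C_r$ of $G'$, starting with those for which $|Z_k\cap C|\le|Z_{k-1}\cap C|$. Let $Y_j$ agree with $Z_k$ on $C_1,\dots,C_j$, and with $Z_{k-1}$ on the other components. The sizes $|Y_j|$ first decrease and then increase, so $|Y_j|\le\tau^*$. Also $|Z_k\cap C_j|\le m$, by minimality and because the terminals of $C_j$ form a separating set in $C_j$. Thus $|Y_{j-1}\cup Y_j|\le\tau^*+m$.

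Take a tree decomposition of $G[M_k\cap C_j]$ with bags of size at most $d$, using one empty bag if this graph is empty. Add $D\cup A_k\cup Y_{j-1}\cup Y_j$ to each of its bags, and call the result block $(k,j)$. List the blocks in lexicographic order, and join consecutive blocks by one edge.

Every variable and every edge of $H$ lies in a bag, and $D$ lies in all bags. Consider $u\in M_k\cap C_j$. It occupies a connected part of block $(k,j)$. If $u\in Z_{k-1}$, it fills all the blocks $(k,j')$ with $j'\le j$. If $u\in Z_k$, it fills those with $j'\ge j$. If $u\in A_k$, it fills all of them. It occurs nowhere else at stage $k$. Since $M_k\cap M_{k+1}=Z_k$, the bags containing $u$ are connected.

We have obtained a tree decomposition with bags of size at most $d+d\ell+\ell+\tau^*+m$, and (4) gives the stated bound.

Finally, steps 2 and 3 of the algorithm need $2^m$ maximum flow computations and dynamic programming over subsets. The whole joint law consists of $v^m$ values of (1). Both costs are absorbed by the term $O(m)$ in the exponent. □

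### Practical considerations

Steps 1 to 4 depend only on the graph and on the parent sets. When trees are selected off-line, as in [1], these steps can be performed off-line too, and they reveal the cost of inference in advance. The gain guaranteed by Theorem 1 is asymptotic. It is dominated by the error terms for the small parent sets used in the experiments of [1].

## 5 Hard Queries

### 5.1 Queries with Many Disjoint Paths

A *balanced coloring* gives one of three colors to each table, and uses each color at most $m/2$ times. Slots inherit the color of their label. A path of $G$ is *mixed* if it joins two slots of different colors. We look for queries with many disjoint mixed paths under every balanced coloring.

We will build paths with a *buffer of size $k$*. It reads independent symbols, each of color $c$ with probability $r_c<1$, and holds at most $k$ symbols, all of the same color. An arriving symbol of another color is *paired* with a stored symbol, and both leave. Any other symbol is stored if there is room, and *lost* otherwise.

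Let $\rho_c=r_c/(1-r_c)$. By detailed balance, the stationary probability of holding $j$ symbols of color $c$ is proportional to $\rho_c^j$. The stationary probability of a loss is therefore

$$\lambda=\frac{\sum_cr_c\rho_c^k}{1+\sum_c\sum_{j=1}^k\rho_c^j}.\tag{5}$$

If all $r_c\le1/2$, then $\rho_c\le1$, so $\sum_cr_c\rho_c^k\le1$ and $2k\,r_c\rho_c^k\le\sum_{j=1}^k\rho_c^j$. In this case,

$$\lambda\le\frac1{2k+1}.\tag{6}$$

In the stationary regime, storing and pairing both have probability $(1-\lambda)/2$. We can start in that regime with at most $k$ fictitious symbols. Hence $n$ symbols yield at least $n(1-\lambda)/2-k$ genuine pairs on average.

**Proposition 6.** In each representation, and for all $m$ and $\ell$, there is a query for which every balanced coloring admits at least

$$\nu=\gamma^-m\ell-2m\sqrt\ell-d-2$$

vertex-disjoint mixed paths. For Chow-Liu trees, $G$ can be taken to be a path on at most $m\ell$ variables, with disjoint parent sets, and the mixed paths can be taken to be edges.

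*Proof:* We may assume $\nu>0$. Let $n=4\lfloor m\ell/4\rfloor$. We place $n$ slots on a graph $G$ and give them independent uniform labels in $[m]$. Under a fixed balanced coloring, their colors are independent, with probabilities $r_c\le1/2$. We choose the graph so that the maximum number of disjoint mixed paths has mean at least

$$\gamma^-n-d.\tag{7}$$

For trees, take a path with one slot per variable, and count only mixed edges. Read it with a buffer of size 1. When a loss occurs, discard the older of the two symbols, which does not affect the colors. Each pair is then an edge, and (6) gives at least $n/3-1$ of them on average. Appendix 1 gives graphs satisfying (7) for the other representations.

Changing one label changes the maximum by at most 1. McDiarmid's inequality [13] states that such a function of $n$ independent variables falls more than $t$ below its mean with probability at most $e^{-2t^2/n}$. Take $t=m\sqrt\ell$. The probability that this happens for some balanced coloring is at most $3^me^{-2m}<1/2$.

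The number of slots with a given label has mean and variance at most $\ell$, so its expected excess over $\ell$ is at most $\sqrt\ell/2$. With probability at least $1/2$, the total excess is thus at most $m\sqrt\ell$.

Fix a labeling with both properties, and remove the excess slots. Each removal destroys at most one path of a disjoint family. As $n\ge m\ell-3$, the result follows. □

### 5.2 Can another circuit do better?

**Theorem 2.** For every $v\ge2$, a sum-product circuit computing the query of Proposition 6 has at least $v^{\nu}$ product gates, and this query has width at least $\nu$.

Consequently, the largest width of a query, divided by $m\ell$, tends to $1/4$, $9/32$, $1/3$ and $5/12$ in the first four representations, as $m$ and $\ell$ both tend to infinity.

*Proof:* Call the $\psi_K$ and the $f_i$ *factors*. Each configuration $x$ corresponds to one monomial of $Q$, containing exactly one entry of each factor.

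Follow this monomial down from the output. At a sum gate, move to an argument in which the current monomial occurs. At a product gate, write it as a product of monomials of the two arguments, and move to the one with more than $m/2$ table entries, if there is one. An input has at most one table entry, so the walk stops at a product gate $g$.

This writes the monomial of $x$ as $\mu_0\mu_1\mu_2$. Here $\mu_1$ and $\mu_2$ come from the arguments of $g$, and $\mu_0$ is the product of the monomials set aside on the way. Each part contains at most $m/2$ table entries.

Consider all the configurations that stop at $g$. If we take $\mu_0$, $\mu_1$ and $\mu_2$ from any three of them, the product is still a monomial of $Q$, because there is no cancellation. This has two consequences. First, all these configurations divide the factors into the same three parts, which defines a balanced coloring. Second, a variable that occurs in factors of two different parts has the same value in all these configurations.

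Every mixed path contains such a variable. Indeed, list the table at one end, a cluster for each successive edge, and the table at the other end. Consecutive factors share a variable of the path, and the first and last factors lie in different parts.

Hence at most $v^{N-\nu}$ configurations stop at $g$, and there are at least $v^\nu$ product gates. The query does not depend on $v$, and it has circuits of size $O((N+m)v^w)$. Letting $v$ grow gives $w\ge\nu$. The limits follow from Theorem 1. □

### 5.3 Does it help to know the distribution in advance?

Theorem 2 treats the potentials as unconstrained inputs. An algorithm might instead exploit normalization, or compute conditional probabilities of $B$ as in [1]. We now make all computations on $B$ free.

**Theorem 3.** Let $v$ be a power of two. For all $m$ and $\ell$, there are a tree distribution $B$ and parent sets of size at most $\ell$ with the following property. Every sum-product circuit that computes $\sum_xB(x)\prod_if_i(x_{A_i})$ from the entries of the $f_i$, with arbitrary nonnegative constants depending on $B$, has at least

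$$(v/8)^{m\ell/3}\,v^{-2m\sqrt\ell-4}$$

product gates.

*Proof:* Take the path of Proposition 6 and delete the variables that carry no slot. Each of the $N\le m\ell$ remaining variables belongs to exactly one parent set. Identify $V$ with a space $\mathbb F_2^{\,b}$. Let $B$ be uniform on the configurations in which adjacent variables have inner product zero. This is a tree distribution. Its support has at least $(v/2)^N$ elements, which correspond to the monomials of the output.

Follow these monomials as in Theorem 2, and fix a gate $g$. For a mixed edge, let $U$ and $U'$ be the sets of values taken by its two ends in the configurations that stop at $g$. Recombining the parts shows that every element of $U$ is orthogonal to every element of $U'$. The dimensions of their spans add up to at most $b$, so $|U||U'|\le v$. This is the usual rectangle bound for the inner product.

There are at least $\nu$ disjoint mixed edges, so at most $v^{N-\nu}$ configurations stop at $g$. The circuit therefore has at least $2^{-m\ell}v^\nu$ product gates, as claimed. □

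## 6 Conclusion and Perspectives

The square root obtained in [1] for two species becomes a cube root when many species with many parents are considered together. The constants $1/4<9/32<1/3<5/12$ measure the worst-case price of keeping more correlations in the distribution. For a fixed cluster size $d$, the gain over the constant $1/2$ is of order $1/d$.

We have not determined the exact constant for $d\ge4$, nor whether the factor $\log^2m$ in Theorem 1 can be removed. Our lower bounds concern exact computation by sum-product circuits. They do not apply to sampling, or to algorithms that use subtraction, such as fast matrix multiplication.

## Appendix 1: The Other Representations

For each remaining representation, we prove Proposition 4 and give a graph satisfying (7). A variable is *shared* if it carries slots from both sides of $S$. For color probabilities $r_c\le1/2$, we write $\eta=\sum_cr_c^2$, so that $\eta\le1/2$.

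**Fully factored distributions.** Here $\tau(S)$ counts the shared variables. A variable with $a\ge1$ slots is shared with probability $1-2^{1-a}\le a/4$. Hence $\bar\tau\le n/4$.

For (7), take $n/2$ variables with two slots each. Each of them is a mixed path with probability $1-\eta\ge1/2$.

**Disjoint pairs.** A cluster with at most one terminal is covered by the previous case. Suppose that its two variables have $a,b\ge1$ slots. Delete the shared ones. If neither is shared and they lie on opposite sides, delete one of them. This last event has probability $2^{1-a-b}$ if they have no common label, and zero otherwise. The mean number of deletions is thus at most

$$2-2^{1-a}-2^{1-b}+2^{1-a-b}.$$

For fixed $a+b$, this is largest when $|a-b|\le1$. For $a+b=2,\dots,7$, the maxima are $\frac12,\frac34,\frac98,\frac{21}{16},\frac{49}{32},\frac{105}{64}$, and the expression is always below 2. It is therefore at most $\frac9{32}(a+b)$.

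For (7), take $n/4$ disjoint edges with two slots at each end. An end whose slots differ in color is a mixed path. If each end has a single color and these colors differ, the edge is a mixed path. The mean number of paths per edge is

$$2(1-\eta)+\eta^2-\sum_cr_c^4\ \ge\ 2-\tfrac94\eta+\eta^2\ \ge\ \tfrac98 .$$

**Trees of triples.** The graph $G$ has treewidth at most 2, so it is a subgraph of a 2-tree. Such a graph is built from a root edge by repeatedly attaching a new vertex to both ends of an existing edge.

Form a tree in which the children of an edge are the triangles attached to it, and the children of a triangle are its two new edges. Attach each slot to an edge containing its variable. The two ends of an edge separate the slots below any group of its children from all other slots. This covers each triangle, and each node created by splitting an edge node. Triangles have two children and need no splitting. Making the tree binary thus gives capacity 2, and Proposition 3 yields $\bar\tau\le5n/12$.

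For (7), take a ladder with $n/2$ rungs. Subdivide each rung twice, and put one slot on each new vertex. This graph has treewidth at most 2, so adding edges turns it into a triangulated graph with clusters of size at most 3.

A rung whose two slots have different colors provides a mixed edge that avoids the rails. Feed the other rungs, in order, to a buffer of size 1. Their colors have probabilities $r_c^2/\eta$. Each pair of rungs provides two mixed paths, one along each rail, and all these paths are disjoint. Their mean number is at least

$$\frac n2\big(1-\eta+\eta(1-\lambda)\big)-2=\frac n2(1-\eta\lambda)-2.$$

It remains to ensure that $\eta\lambda\le1/6$. Let $a=\max_cr_c^2\le1/4$. If $a\le\eta/2$, then (6) gives $\lambda\le1/3$, which suffices.

Otherwise, let the buffer treat the two rarer colors as one, and set $t=(\eta-a)/a<1$. These two colors have total probability at least $1/2$, so $\eta-a\ge1/8$ and $t\ge1/2$. By (5),

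$$\eta\lambda=a\,\frac{1+t^3}{1+t+t^2}\le\frac{2a}3\le\frac16,$$

because $3(1+t^3)-2(1+t+t^2)=(t-1)(3t^2+t-1)\le0$ on $[\frac12,1]$.

**Larger clusters.** Attach each slot to a cluster containing its variable, and make the junction tree binary. Taking $W_t=K$ for the nodes arising from a cluster $K$ gives capacity $d$. Proposition 3 then gives $\gamma^+$.

For (7), let $k=d-1$. Order the vertices $(t,j)\in[n]\times[k]$ lexicographically, and join those at distance at most $k$ in this order. This creates $k$ disjoint rails $(1,j),\dots,(n,j)$. For each $t$, add a vertex carrying one slot and adjacent to $(t,1),\dots,(t,k)$. The graph is triangulated, with clusters of size $d$.

Read the slots with a buffer of size $k$. A stored slot enters a free rail and follows it until it is paired. The resulting paths are mixed and disjoint. By (6), their mean number is at least $nk/(2k+1)-k=\gamma^-n-k$. □

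## Appendix 2: Proof of Proposition 5

We deform the diagonal of $[0,1]^m$ into a walk along the edges of the cube. The idea is the principle from Morse theory that a path can avoid any obstacle around which the function is concave in two directions. As in pipage rounding [14], we only move two coordinates at a time.

Set $\sigma_i=\sqrt{p_i(1-p_i)}$ and $s=s(p)=\sum_i\sigma_i^2$, and define

$$\Phi(p)=F(p)+3\Delta\ln(1+s(p)).$$

At the vertices of the cube, $\Phi$ equals $\tau$. A coordinate is *fractional* if $0<p_i<1$, and its *weight* is then $\pi_i=\sigma_i^2/s$. The *$(i,j)$-square* through $p$ is obtained by letting $p_i$ and $p_j$ range over $[0,1]$.

*First step: many squares are concave.* The Hessian of $\ln(1+s)$ is at most $-2/(1+s)$ times the identity. In particular, $\Phi$ is concave in each coordinate. On the $(i,j)$-square through $p$, the derivative $\partial_i\partial_jF$ is constant, and $s$ is at most $s(p)+1/2$. Hence $\Phi$ is concave on this square whenever

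$$|\partial_i\partial_jF(p)|\le\frac{6\Delta}{s(p)+3/2}.\tag{8}$$

We claim the following.

> (∗) If $p$ has at least two fractional coordinates, there are a set $J$ of at least two fractional coordinates, of total weight more than $1/2$, and an index $i\in J$, such that (8) holds for all $j\in J\setminus\{i\}$.

We always have $|\partial_i\partial_jF|\le2\Delta$, since each $h_e$ with $i\in J_e$ contributes at most $2d$. If $s\le3/2$, then (8) holds for all pairs, and (∗) follows.

Suppose $s>3/2$, and let $H_e$ be the multilinear extension of $h_e$. For fractional $i$, set $\chi_i=(\mathbf 1_{i\in S}-p_i)/\sigma_i$. Under the product distribution defined by $p$, the functions $\chi_i\chi_j$ with $i<j$ are orthonormal and have mean zero. Moreover,

$$\mathbb E[h_e\chi_i\chi_j]=\sigma_i\sigma_j\,\partial_i\partial_jH_e.$$

By Bessel's inequality, the squares of these numbers sum to at most $\operatorname{Var}h_e\le d^2/4$. The Cauchy-Schwarz inequality then gives

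$$\sum_{i,j}\sigma_i^2\sigma_j^2\,|\partial_i\partial_jH_e|\le d\sum_{i\in J_e}\sigma_i^2 .$$

Summing over $e$ and dividing by $s^2$, we obtain $\sum_{i,j}\pi_i\pi_j|\partial_i\partial_jF|\le\Delta/s$. So some fractional $i$ satisfies $\sum_j\pi_j|\partial_i\partial_jF|\le\Delta/s$.

Let $J$ consist of the fractional $j$ with $|\partial_i\partial_jF|\le2\Delta/s$. It contains $i$, and it has weight more than $1/2$ by Markov's inequality. It has at least two elements, as each weight is below $1/6$. Finally, $2\Delta/s\le6\Delta/(s+3/2)$. This proves (∗).

*Second step: reaching the edges.* Let $b$ be larger than the maximum of $\Phi$ on the diagonal, and let $\Omega=\{p:\Phi(p)<b\}$. Let $\Omega_k$ be the set of points of $\Omega$ with at most $k$ fractional coordinates. For $p\in\Omega_1$, let $\kappa(p)$ be its connected component in $\Omega_1$. This function is locally constant. We extend it by induction to a locally constant function on each $\Omega_k$.

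Suppose that this has been done on $\Omega_{k-1}$, with $k\ge2$. For $p\in\Omega$ and a fractional coordinate $i$, an *$i$-exit* of $p$ is a point obtained by setting $p_i$ to 0 or 1, such that the segment from $p$ to this point lies in $\Omega$. By concavity in $p_i$, there is at least one $i$-exit.

Let $p\in\Omega$ have exactly $k$ fractional coordinates. If $\Phi$ is concave on the $(i,j)$-square, then all the $i$-exits and $j$-exits have the same value of $\kappa$. Indeed, the segments to two distinct exits cut the square into two parts. The set $\{\Phi\ge b\}$ is convex in the square and avoids these segments, so it misses one of the parts. Along that part, the boundary of the square joins the two exits within $\Omega_{k-1}$.

By (∗), there is therefore a value with the following property: the coordinates all of whose exits take this value have total weight more than $1/2$. This value is unique, and we define it to be $\kappa(p)$. To identify $\kappa(p)$, it suffices to find coordinates of total weight more than $1/2$ that each have *some* exit with a given value, since two sets of weight more than $1/2$ intersect.

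We now check local constancy on each closed $k$-dimensional face. Let $z\in\Omega$ lie in this face, and let $p$ be a nearby point of its relative interior. Nearby boundary points are covered by the induction hypothesis.

- Suppose that $z$ is in the relative interior. Each exit segment of $z$ has a nearby parallel exit segment from $p$, whose end has the same value of $\kappa$. The weights are continuous at $z$, so $\kappa(p)=\kappa(z)$.
- Suppose that $z$ is on the boundary, and let $i$ be fractional in $p$. If $z_i\in\{0,1\}$, setting $p_i=z_i$ gives an exit close to $z$. Otherwise, $z$ has an $i$-exit, joined to $z$ within $\Omega_{k-1}$, and $p$ has an $i$-exit close to it. In both cases, $p$ has an $i$-exit of value $\kappa(z)$. As this holds for every $i$, we get $\kappa(p)=\kappa(z)$.

There are finitely many faces, so the induction is complete. The function $\kappa$ is locally constant on $\Omega_m=\Omega$, hence constant on the diagonal. Thus $(0,\dots,0)$ and $(1,\dots,1)$ are connected in $\Omega_1$.

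*Third step: making the walk monotone.* We use the uncrossing argument of Bienstock and Seymour [15]. The second step gives a sequence $\emptyset=S_0,\dots,S_r=[m]$ with $|S_k\setminus S_{k-1}|\le1$ and $\tau(S_k)<b$ for all $k$. Among such sequences of this length, choose one that minimizes $\sum_k\tau(S_k)$, and then $\sum_k|S_k|$.

Suppose that $S_{k-1}\not\subseteq S_k$. If $\tau(S_{k-1}\cup S_k)<\tau(S_k)$, replace $S_k$ by this union. Otherwise, submodularity gives $\tau(S_{k-1}\cap S_k)\le\tau(S_{k-1})$, and we replace $S_{k-1}$ by this intersection. Either replacement preserves the constraints and contradicts our choice.

The sequence is therefore increasing, and it defines an ordering of $[m]$ whose prefixes satisfy $\tau<b$. There are finitely many orderings, so we may let $b$ decrease to the maximum of $\Phi$ on the diagonal. Since $s\le m/4$, this maximum is at most $\max_tF(t,\dots,t)+3\Delta\ln(1+m/4)$. □
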